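# Stochastic Load Balancing with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study stochastic load balancing for jobs with precedence constraints. Each job is allocated to one of $m$ identical machines before any size is seen. A machine may preempt its own jobs, but jobs never move. We analyze uniformly random allocation with a local priority rule, and compare its expected makespan with that of a scheduler who knows all sizes. For independent exponential jobs the ratio is at most 26 on every precedence graph. It is also constant for independent jobs with nondecreasing mean residual life. For arbitrary sizes it is $O(\log m/\log\log m)$, and no allocation has a better worst-case order. More generally, for independent jobs from any family of distributions, the worst ratio over all precedence graphs on at most $m$ machines is within a constant factor of the worst ratio for identically distributed jobs without precedence constraints. If preemption is forbidden, there are instances with Bernoulli jobs on which every allocation loses a factor $m/6$.*

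## 1 Introduction

Graham [8] proved that a scheduler who never leaves a machine idle while a job is ready finishes within the average load plus the length of the critical path. The argument needs no knowledge of the job sizes, but it does need the freedom to send a job to whichever machine falls idle. Stochastic load balancing [12, 7] removes this freedom, since jobs are committed to machines in advance. Its theory has been developed for jobs that do not wait for one another. We ask how much of Graham's theorem survives when jobs are committed in advance and also have precedence constraints.

**Stochastic Load Balancing with Precedence Constraints:** We are given $m\ge2$ identical machines and a finite set $V$ of jobs with a partial order $\prec$. Job $v$ has a random size $X_v\ge0$ with mean $0<\mu_v<\infty$. The sizes are independent unless we say otherwise. Before any size is seen, each job $v$ is allocated to a machine $M_v$. A job is *released* when all its predecessors are complete. Each machine serves its own released jobs, one at a time, and may interrupt a job and resume it later. The size of a job is learned only by serving it. In particular, a job of size zero must still be selected by its machine, and then completes at once. The goal is to minimize $\mathbf E[T]$, where $T$ is the time at which the last job completes.

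If the order is empty, then preemption is useless and this is exactly the problem of [12, 7].

A *chain* is a set of pairwise comparable jobs. For nonnegative numbers $y_v$, let $\mathrm{cp}(y_v)$ be the largest value of $\sum_{v\in Q}y_v$ over all chains $Q$. Put

$$W=\sum_v\mu_v,\qquad P=\mathbf E[\mathrm{cp}(X_v)],\qquad \ell=\ln(m+1).$$

Let OPT be the expected makespan of an optimal scheduler who knows all sizes and may preempt and move jobs freely. By Graham's theorem,

$$\max(W/m,\,P)\le \mathrm{OPT}\le W/m+P.$$

The *ratio* of a policy is $\mathbf E[T]/\mathrm{OPT}$. An upper bound on the ratio is also an approximation guarantee against the best allocation made in advance.

### 1.1 Previous work

Without precedence constraints, Kleinberg, Rabani, and Tardos [12] approximated the best allocation within a constant factor for arbitrary distributions. Goel and Indyk [7] showed that Graham's rule applied to the means is a 2-approximation for Poisson jobs. They also gave an approximation scheme for exponential jobs, motivated by servers whose queues must be filled in advance. De *et al.* [5] found an approximation scheme for Poisson jobs, and Gupta *et al.* [9] extended the constant factor to unrelated machines. For independent jobs with no precedence constraints, the worst-case loss from allocating in advance is $\Theta(\log m/\log\log m)$ [9, 6]. It can be reduced by allowing limited reassignment [15] or by reserving two machines for each job [1].

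Random allocation of jobs that depend on one another was analyzed by Karp and Zhang [11] for branch-and-bound trees with unit jobs. Chakrabarti [4] treated programs of this kind with unequal and unknown job times. In that line of work the sizes are fixed numbers, and a constant ratio needs ample parallelism, since $m$ equal jobs already lose a factor of order $\log m/\log\log m$. Work stealing [3] achieves a bound of Graham's form, but moves jobs at run time. We know of no earlier constant bound for allocating exponential jobs in advance on general precedence graphs.

### 1.2 Our Results

We use *random allocation*: the $M_v$ are independent and uniform. Each machine then follows a priority rule that looks only at its own released jobs. No knowledge of the precedence graph is needed, so the graph may be revealed online. Table 1 lists the results.

| Job sizes | Random allocation | Every allocation | Every allocation, no preemption |
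|---|---|---|---|
| Exponential, any means | $\le 26$ | | |
| Nondecreasing mean residual life | $O(1)$ | | $\ge m/6$ |
| Arbitrary, even dependent | $O(\log m/\log\log m)$ | $\Omega(\log m/\log\log m)$ [9] | $\ge m/6$ |
| From a family $\mathcal D$, at most $m$ machines | $\Theta(\beta_m(\mathcal D))$ | $\Omega(\beta_m(\mathcal D))$ † | $\ge m/6$ † |

**Table 1. Worst-case ratios over all precedence graphs. Entries marked † assume that $\mathcal D$ is closed under thinning.**

For exponential jobs the priority rule is to serve the job with the smallest mean. For these jobs, and with a different rule for all jobs with nondecreasing mean residual life, we prove

$$\mathbf E[T]\le \frac Wm+O\!\left(\sqrt{P\cdot \frac Wm}+P\right). \tag{1}$$

So the ratio is always bounded, and it tends to 1 when the average load dominates the critical path.

Our main theorem determines the ratio of random allocation for every family of distributions. Throw $n$ independent copies $X_1,\dots,X_n$ of a variable $X$ into $k$ bins at random, and let $H(X,n,k)$ be the expected maximum load. Define

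$$\beta_m(\mathcal D)=\sup_{X\in\mathcal D,\ n\ge1,\ k\le m}\ \frac{H(X,n,k)}{n\,\mathbf E[X]/k+\mathbf E[\max_{i\le n}X_i]} .$$

Taking $k=1$ and $n\to\infty$ shows that $\beta_m\ge1$. By Graham's theorem, $\beta_m(\mathcal D)$ is within a factor 2 of the worst ratio of random allocation for identically distributed jobs without precedence constraints. Theorem 3.4 shows that the ratio is $O(\beta_m(\mathcal D))$ for any mixture of jobs from $\mathcal D$ on any precedence graph. *In the worst case, precedence constraints cost only a constant factor.*

A *thinning* of $X$ equals $X$ with some probability $\eta>0$ and is zero otherwise; Bernoulli jobs are thinnings of constants. If $\mathcal D$ is closed under thinning, no allocation has a better worst-case order than the random one (Theorem 4.1). For such families preemption is necessary: without it, the worst-case ratio is of the same order as that of using one machine (Theorem 4.2).

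We leave two questions open. One is whether preemption is needed for purely exponential jobs. The other is whether, for arbitrary distributions, the best allocation of a given instance can be approximated within a constant factor.

## 2 Graham's Bound for Random Allocation

In this section the sizes are fixed numbers $x_v\ge0$, and only the allocation is random. The letter $r$ ranges over the powers of two, $2^i$ with $i\in\mathbb Z$.

A *rank function* is a nondecreasing, right-continuous function from $[0,\infty)$ to the powers of two. Each job $v$ has a rank function $\rho_v$, and its *rank* after receiving $a$ units of service is $\rho_v(a)$. Priority rules of this form are standard in queueing theory [16].

**The rank rule.** *Each machine serves a job of least rank among its released, unfinished jobs. Ties are broken by a fixed order on $V$.*

Let $r_v=\rho_v(x_v)$. Let $x_v^{(r)}$ be the amount of service that $v$ receives at rank at most $r$. With $\varphi(z)=e^z-1-z$, define

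$$q_v=\sum_r r\,\varphi(x_v^{(r)}/r),\qquad w_v=x_v+q_v .$$

The number $w_v$ plays the part of the effective bandwidth in [12], at all scales at once. Indeed, for every $r$,

$$r\left(e^{x_v^{(r)}/r}-1\right)=x_v^{(r)}+r\,\varphi(x_v^{(r)}/r)\le w_v. \tag{2}$$

Since $e^{z/2}-1\le(e^z-1)/2$, we also have

$$q_v=\int_0^{x_v}\sum_{r\ge\rho_v(a)}(e^{a/r}-1)\,da\le 2\int_0^{x_v}\left(e^{a/\rho_v(a)}-1\right)da. \tag{3}$$

Let $\zeta_v$ be independent exponential variables with mean 1, independent of everything else, and let $\xi_v=\min(\zeta_v,\ell)$.

**Theorem 2.1** *Under random allocation and the rank rule,*

$$\mathbf E[T]\le\frac1m\sum_v(x_v+2q_v)+\mathrm{cp}(x_v)+\Delta,$$

*where, for an absolute constant $C$,*

$$\Delta=\min\Big\{2\ell\,\mathrm{cp}(r_v),\ \ 5\,\mathbf E[\mathrm{cp}(r_v\zeta_v)],\ \ C\,\mathbf E[\mathrm{cp}(r_v\xi_v)]\Big\}.$$

Graham divides time into moments at which all machines are busy and moments at which a critical job is running. With a fixed allocation there are moments of neither kind, and the release times depend on all earlier collisions. We therefore divide time using an auxiliary process. Section 2.1 charges the *heavy* time to the work. Section 2.2 shows that each job waits for little *light* time. Section 2.3 adds up these waits along the worst chain, with no loss for the number of chains.

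### 2.1 Bounding the heavy time

We process simultaneous events one at a time in a fixed manner, and reveal $M_u$ only when $u$ is released. The next job to be released and its release time are determined by the machines revealed so far. Given this history, its machine is uniform.

Let $B_{j,r}$ be the service at rank at most $r$ that is still owed to the released jobs of machine $j$. It rises by $x_u^{(r)}$ when a job $u$ is released on $j$. Since ranks never decrease, it falls at rate 1 whenever it is positive.

The auxiliary process, which the machines do not use, consists of numbers $b_{j,r}\ge0$ and a *debt* $D\ge0$, all initially zero. Define

$$\Phi=\frac1m\sum_{j,r}\left(e^{b_{j,r}/r}-1\right),\qquad \Psi=\frac1m\sum_{j,r}r\,\varphi(b_{j,r}/r).$$

These are multi-scale versions of the exponential potentials used for balls and bins [14]. To *drain by $d$* is to replace every $b_{j,r}$ by $(b_{j,r}-d)^+$. When job $u$ is released, we do the following.

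1. Drain by $w_u/m$, and add $w_u/m$ to $D$.
2. Reveal $j=M_u$. For every $r$, both $B_{j,r}$ and $b_{j,r}$ rise by $x_u^{(r)}$.
3. Drain by the least $d_u\ge0$ that makes $\Phi\le1$, and add $d_u$ to $D$.

A time between releases is *heavy* if $D>0$. Then $D$ falls at rate 1 and the $b_{j,r}$ stay fixed. Otherwise the time is *light*, and we drain at rate $1/2$.

The sums above converge, because $b_{j,r}=0$ for small $r$ and $b_{j,r}\le\sum_vx_v$ for all $r$. We have $\Phi\le1$ at all times except between steps 2 and 3.

**Lemma 2.1** *At all times, $B_{j,r}\le b_{j,r}+D$.*

**Proof:** Steps 1 and 3 do not decrease the right side, and step 2 raises both sides equally. Between releases the right side is nonnegative and falls at rate at most 1, while the left side is zero or falls at rate 1. $\square$

**Lemma 2.2** *The expected total heavy time is at most $\frac1m\sum_v(x_v+2q_v)$.*

**Proof:** The heavy time is at most the total added to $D$, which is $\sum_u(w_u/m+d_u)$. So it suffices to show that $\mathbf E[\sum_ud_u]\le\sum_uq_u/m$.

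During a drain, $\Psi$ decreases at rate $\Phi$ per unit drained, and $\Phi$ does not increase. Consider the release of $u$, and let $\Phi'$ be the value of $\Phi$ after step 1. Step 1 lowers $\Psi$ by at least $\Phi'w_u/m$. Step 3 lowers $\Psi$ by at least $d_u$. For step 2 we use the identity

$$r\,\varphi\!\left(\frac{b+x}r\right)-r\,\varphi\!\left(\frac br\right)=(e^{b/r}-1)\cdot r(e^{x/r}-1)+r\,\varphi(x/r).$$

Put $b=b_{j,r}$ and $x=x_u^{(r)}$, sum over $r$, and average over $j$. By (2), the conditional expected rise of $\Psi$ in step 2 is at most $(\Phi'w_u+q_u)/m$.

Hence the change in $\Psi$ over the three steps, plus $d_u$, has conditional expectation at most $q_u/m$. Now $\Psi$ starts at zero, is nonnegative, and does not rise between releases. Summing over the releases completes the proof. $\square$

### 2.2 Bounding the light time

The *stay* of $v$ is the interval from its release to its completion. Let $S_v$ be the amount of light time in this interval, and let $Y_v=(S_v-x_v)^+/r_v$.

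**Lemma 2.3** *We always have $Y_v\le2\ell$. For every chain $A$ and all $y_v>0$,*

$$\mathbf{Pr}[\,Y_v\ge y_v\text{ for all }v\in A\,]\le\prod_{v\in A}2e^{-y_v}. \tag{4}$$

**Proof:** Let $j=M_v$ and $r=r_v$. Throughout the stay of $v$, machine $j$ serves jobs of rank at most $r$. So $B_{j,r}$ falls at rate 1 between releases.

Consider the slack $b_{j,r}+D-B_{j,r}$ during the stay. It is nonnegative by Lemma 2.1. Releases do not decrease it, it is constant in heavy time, and it grows at rate at least $1/2$ in light time. At a light time it is at most $b_{j,r}$, and $\Phi\le1$ gives $b_{j,r}\le r\ell$. Therefore $S_v\le2r\ell$, which proves the first claim.

For the second claim, condition on the history just before $M_v$ is revealed. Let $b_0$ be the value of $b_{M_v,r}$ at that moment. Since $M_v$ is uniform,

$$\mathbf E[e^{b_0/r}]\le1+\Phi\le2 .$$

Let $u_1,u_2,\dots$ be the jobs released after $v$, in order, and define

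$$G_k=b_0+\sum_{i\le k}\left(x_{u_i}^{(r)}\,\mathbf 1[M_{u_i}=j]-\frac{w_{u_i}}m\right),\qquad k\ge0 .$$

The sequence $e^{G_k/r}$ is a supermartingale, because by (2) every job $u$ satisfies

$$\left(1+\frac{e^{x_u^{(r)}/r}-1}m\right)e^{-w_u/(mr)}\le1 .$$

The maximal inequality for nonnegative supermartingales gives $\mathbf{Pr}[\max_kG_k\ge ry]\le2e^{-y}$.

Now follow $B_{j,r}-D$ through the stay. By Lemma 2.1 it is at most $b_0+x_v$ just after the release of $v$. The release of $u_k$ changes it by at most $G_k-G_{k-1}$. It is constant in heavy time and falls at rate 1 in light time. At a light time it equals $B_{j,r}\ge0$. Hence $S_v\le x_v+\max_kG_k$, and so $\mathbf{Pr}[Y_v\ge y]\le2e^{-y}$, conditionally on the history.

If $u\prec v$, then this history determines $Y_u$. Conditioning successively along $A$ gives (4). $\square$

### 2.3 Obtaining independent delays

Inequality (4) says nothing about incomparable jobs, whose delays may be strongly dependent. The next two lemmas show that this dependence does no harm. In both, $I_v=\lfloor Y_v/2\rfloor$, and $Q$ is a chain maximizing $\sum_{v\in Q}r_vI_v$. Thus

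$$\mathrm{cp}(r_vY_v)\le2\sum_{v\in Q}r_vI_v+2\,\mathrm{cp}(r_v). \tag{5}$$

The first lemma converts entropy into random weight, in the spirit of Barvinok and Samorodnitsky [2].

**Lemma 2.4** $\mathbf E[\mathrm{cp}(r_vY_v)]\le5\,\mathbf E[\mathrm{cp}(r_v\zeta_v)]$.

**Proof:** Number the jobs so that $r_1\ge r_2\ge\cdots$. Define

$$Z_v=I_v\mathbf 1[v\in Q],\qquad p_v=\mathbf{Pr}[Z_v>0\mid Z_1,\dots,Z_{v-1}],\qquad g_v=\mathbf E[p_v\ln(e/p_v)] .$$

Note that $g_v\ge\mathbf{Pr}[Z_v>0]$. Let $h_i$ be the entropy of $(Z_1,\dots,Z_i)$, with natural logarithms. By (4), each value $z$ of this vector has probability at most $\prod_{v:z_v>0}2e^{-2z_v}$. Therefore

$$h_i\ge\sum_{v\le i}\left(2\,\mathbf E[Z_v]-g_v\ln2\right).$$

An event of probability $p$ has entropy at most $p\ln(e/p)$. A variable with positive integer values has entropy at most $\ln2$ times its mean, by comparison with the distribution $2^{-k}$. So the chain rule for entropy gives

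$$h_i\le\sum_{v\le i}\left(g_v+\mathbf E[Z_v]\ln2\right).$$

Since $(1+\ln2)/(2-\ln2)<1.3$, we get $\sum_{v\le i}\mathbf E[Z_v]\le1.3\sum_{v\le i}g_v$ for every $i$. Summation by parts yields

$$\sum_vr_v\mathbf E[Z_v]\le1.3\sum_vr_vg_v .$$

Now generate a copy of $Z$ one coordinate at a time, making $Z_v$ positive exactly when $\zeta_v>\ln(1/p_v)$. Its value, if positive, is drawn with fresh randomness. Then $\mathbf E[\zeta_v\mathbf 1[Z_v>0]]=g_v$. The support of this copy is a chain, so $\sum_vr_vg_v\le\mathbf E[\mathrm{cp}(r_v\zeta_v)]$.

Finally, $\mathrm{cp}(r_v)\le\mathbf E[\mathrm{cp}(r_v\zeta_v)]$ by convexity. The lemma follows from (5), since $2\cdot1.3+2<5$. $\square$

To use the bound $Y_v\le2\ell$ together with (4), we need a theorem of Park and Pham, which was conjectured by Talagrand. Its constant is very large. It is not used for Theorems 3.1 and 3.2.

**Fact** ([13], Theorem 1.2) *There is an absolute constant $C_0$ with the following property. Let $\Omega$ be a finite set, let $0<p<1$, and let $\Omega_p$ contain each element of $\Omega$ independently with probability $p$. Let $f(A)=\max_\lambda\sum_{\omega\in A}\lambda_\omega$, where $\lambda$ ranges over a finite set of nonnegative vectors. Suppose that $F=\mathbf E[f(\Omega_p)]>0$. Then there is a family $\mathcal G$ of subsets of $\Omega$ such that $\sum_{G\in\mathcal G}p^{|G|}\le1/2$, and every set $A$ with $f(A)\ge C_0F$ contains a member of $\mathcal G$.*

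**Lemma 2.5** $\mathbf E[\mathrm{cp}(r_vY_v)]\le C\,\mathbf E[\mathrm{cp}(r_v\xi_v)]$ *for an absolute constant $C$.*

**Proof:** Let $\Lambda=\lfloor\ell\rfloor\ge1$ and $p=2^{-\Lambda}$. By Lemma 2.3, $I_v\le\Lambda$. Let $\Omega$ consist of the triples $(v,k,i)$ with $v\in V$, $1\le k\le\Lambda$ and $1\le i\le2^{\Lambda-k}$. Give $(v,k,i)$ the weight $kr_v$.

Call a set of triples *admissible* if its jobs are distinct and form a chain. Let $f(A)$ be the largest weight of an admissible subset of $A$. Subsets of admissible sets are admissible, so $f$ has the form required by the Fact. Let $F$ and $\mathcal G$ be as stated there.

Form a random set $R$ as follows. For each $v\in Q$ with $I_v\ge1$, include $(v,I_v,i)$, with $i$ chosen uniformly and independently. Then $R$ is admissible and has weight $\sum_{v\in Q}r_vI_v$. By (4), every set $G$ satisfies

$$\mathbf{Pr}[G\subseteq R]\le\prod_{(v,k,i)\in G}2e^{-2k}\,2^{k-\Lambda}\le p^{|G|}. \tag{6}$$

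Call a triple *big* if its weight exceeds $2F$. By Markov's inequality, $\Omega_p$ has no big triple with probability at least $1/2$. So a given big triple is the only big triple of $\Omega_p$ with probability at least $p/2$. These events are disjoint, so $p/2$ times the total weight of all big triples is at most $F$. By (6), the big triples of $R$ have expected total weight at most $2F$.

Let $w$ be the weight of the rest of $R$. From this part we can greedily cut $\lfloor w/((C_0+2)F)\rfloor$ disjoint pieces, each of weight at least $C_0F$. Each piece is admissible, so it contains a member of $\mathcal G$. These members are nonempty, and hence distinct. By (6), the expected number of members of $\mathcal G$ inside $R$ is at most $1/2$. Thus $\mathbf E[w]\le\frac32(C_0+2)F$, and the expected weight of $R$ is $O(F)$.

It remains to bound $F$. Let $J_v$ be the largest $k$ such that $\Omega_p$ contains a triple $(v,k,i)$, or zero if there is none. The $J_v$ are independent, and $F=\mathbf E[\mathrm{cp}(r_vJ_v)]$. Since $J_v\le\ell$ and $\mathbf{Pr}[J_v\ge k]\le2^{1-k}$, the variable $J_v$ is stochastically dominated by $1+2\xi_v$. Also $\mathbf E[\xi_v]\ge2/3$, so $\mathrm{cp}(r_v)\le\frac32\mathbf E[\mathrm{cp}(r_v\xi_v)]$. Hence $F\le\frac72\mathbf E[\mathrm{cp}(r_v\xi_v)]$, and (5) completes the proof. $\square$

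**Proof of Theorem 2.1:** Start from the job that completes last, and repeatedly pass to the predecessor that completes last. This gives a chain whose stays cover $[0,T]$. So the light time in $[0,T]$ is at most

$$\mathrm{cp}(S_v)\le\mathrm{cp}(x_v)+\mathrm{cp}(r_vY_v).$$

Lemma 2.2 bounds the heavy time. Lemmas 2.3, 2.4 and 2.5 give the three terms of $\Delta$. $\square$

## 3 Random Allocation with Stochastic Jobs

We now choose rank functions that depend only on the distributions. We apply Theorem 2.1 to each outcome of the sizes and take expectations. By (3),

$$\mathbf E[q_v]\le2\int_0^\infty\mathbf{Pr}[X_v>a]\left(e^{a/\rho_v(a)}-1\right)da. \tag{7}$$

### 3.1 Exponential Jobs

**Theorem 3.1** *Let the jobs be independent and exponential. Allocate them at random, and let each machine preemptively serve its released, unfinished job of smallest mean. Then*

$$\mathbf E[T]\le5W/m+21P\le26\,\mathrm{OPT},$$

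*and (1) holds.*

**Proof:** Let $\theta\le1/2$ be a power of two. Give $v$ the constant rank $r_v$ equal to the least power of two that is at least $\mu_v/\theta$. Break ties in favor of smaller means. For every $\theta$, this is the rule in the theorem.

By (7), $\mathbf E[q_v]\le2\mu_v\theta/(1-\theta)$. The variables $\mu_v\zeta_v$ are distributed like the $X_v$, so $\mathbf E[\mathrm{cp}(r_v\zeta_v)]\le2P/\theta$. Theorem 2.1 gives

$$\mathbf E[T]\le\left(1+\frac{4\theta}{1-\theta}\right)\frac Wm+\left(1+\frac{10}\theta\right)P .$$

For the first claim take $\theta=1/2$. For (1), take the largest power of two that is at most $\min(1/2,\sqrt{Pm/W})$. $\square$

### 3.2 Arbitrary Jobs

**Theorem 3.2** *Let the sizes have any joint distribution. Random allocation, with rank functions that depend only on $m$ and the means, has ratio $O(\log m/\log\log m)$.*

**Proof:** Let $\gamma=\frac12\max(1,\ln\ell)$. Let $\rho_v(a)$ be the least power of two exceeding $\max(a,\mu_v)/\gamma$. By (3), $q_v\le2(e^\gamma-1)X_v$. Also $r_v\le2(X_v+\mu_v)/\gamma$, and $\mathrm{cp}(\mu_v)\le P$ by convexity. The first term of $\Delta$ gives

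$$\mathbf E[T]\le4e^\gamma\,\frac Wm+\left(1+\frac{8\ell}\gamma\right)P .$$

Here $e^\gamma=O(\sqrt{\log m})$ and $\ell/\gamma=O(\log m/\log\log m)$. $\square$

### 3.3 Regular Jobs

For a variable $X$ with mean $\mu$, define $U:[0,\infty)\to[0,\infty]$ by

$$\mathbf E[(X-t)^+]=\mu\,e^{-U(t)} .$$

The function $U$ is continuous and nondecreasing, with $U(0)=0$ and $U(\mu/2)\le\ln2$. For $K,L\ge1$, call $X$ *$(K,L)$-regular* if

$$\min(U(t),\ell)\le K\,\frac tx\,(L+U(x))\qquad\text{for all }0<x\le t .$$

Roughly, this says that the tail of $X$ does not decay much faster than exponentially, down to a level of about $1/m$.

Fix $0<\theta\le1/2$ and define

$$s(a)=\max_{0\le x\le\max(a,\mu)}\frac x{L+U(x)} .$$

The function $s$ is continuous and nondecreasing, and $0<s(a)\le\max(a,\mu)$. For a job of size $X$, let $\rho(a)$ be the least power of two exceeding $s(a)/\theta$.

**Theorem 3.3** *Let the jobs be independent and $(K,L)$-regular. Under random allocation with these rank functions,*

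$$\mathbf E[T]\le\left(\frac{4e^{\theta L}}{1-\theta}-3\right)\frac Wm+O\!\left(\frac K\theta\right)P .$$

The proof needs two lemmas. The first holds for every distribution. The second says that the delay of a regular job can be paid for by the job's own tail.

**Lemma 3.1** $\mathbf E[q_v]\le2\mu_v\left(\dfrac{e^{\theta L}}{1-\theta}-1\right)$.

**Proof:** We have $a/\rho(a)\le\theta(L+U(a))$. Substitute $u=e^{-U(a)}$ in (7), so that $\mathbf{Pr}[X_v>a]\,da=-\mu_v\,du$. This bounds $\mathbf E[q_v]$ by $2\mu_v\int_0^1(e^{\theta L}u^{-\theta}-1)\,du$. $\square$

**Lemma 3.2** *Let $X$ be $(K,L)$-regular. Let $Z=s(X)\,\xi$, where $\xi$ is independent of $X$ and distributed like $\xi_v$. Then for all $t\ge0$,*

$$\mathbf E[(Z-4Kt)^+]\le\mathbf E[(4KX-4Kt)^+].$$

**Proof:** It suffices to show that $\mathbf E[(Z-2Kt)^+]\le4\,\mathbf E[(X-t)^+]$. If $2t<\mu$, then

$$\mathbf E[Z]\le\mathbf E[\max(X,\mu)]\le2\mu\le4\,\mathbf E[(X-t)^+].$$

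Now let $2t\ge\mu$. If $X>2t$, then $\mathbf E[Z\mid X]\le X\le2(X-t)$. So these outcomes contribute at most $2\,\mathbf E[(X-t)^+]$.

If $X\le2t$, put $\sigma=s(X)\le s(2t)$. Regularity gives $\sigma\min(U(2t),\ell)\le2Kt$. When $U(2t)\ge\ell$, we get $Z\le\sigma\ell\le2Kt$, and there is no contribution. Otherwise

$$\mathbf E[(Z-2Kt)^+\mid X]\le\sigma e^{-2Kt/\sigma}\le\max(X,\mu)\,e^{-U(2t)} .$$

So these outcomes contribute at most $2\mu e^{-U(2t)}\le2\,\mathbf E[(X-t)^+]$. $\square$

**Proof of Theorem 3.3:** Let $Z_v=s_v(X_v)\xi_v$, where $s_v$ is the function $s$ of job $v$. Then $r_v\xi_v\le2Z_v/\theta$.

As a function of one coordinate $y\ge0$, the quantity $\mathrm{cp}$ has the form $c+(y-t)^+$ with $t\ge0$. The $Z_v$ are independent. So by Lemma 3.2 we can replace them by the variables $4KX_v$, one at a time, without lowering the expectation. Hence

$$\mathbf E[\mathrm{cp}(r_v\xi_v)]\le8KP/\theta .$$

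Now apply Theorem 2.1, using the third term of $\Delta$, and Lemma 3.1. $\square$

**Corollary 3.1** *Let the jobs be independent, and let the mean residual life $\mathbf E[X_v-t\mid X_v>t]$ of each job be nondecreasing in $t\ge0$. Then random allocation, with the rank functions for $L=1$ and $\theta=1/2$, satisfies (1).*

**Proof:** The right derivative of $U$ is the reciprocal of the mean residual life. So $U$ is concave, $U(t)\le(t/x)U(x)$ for $x\le t$, and the jobs are $(1,1)$-regular. Replacing $\theta$ by another power of two multiplies all ranks by the same factor, and does not change the schedule. We may therefore choose $\theta$ in the analysis as in Theorem 3.1. $\square$

The corollary covers all distributions with nonincreasing hazard rate and finite mean, and their thinnings. Examples are mixtures of exponentials, shifted Pareto (Lomax) distributions, and Weibull and gamma distributions with shape at most 1.

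### 3.4 Jobs from Any Family

We now prove the main theorem. The idea is that a distribution which is not regular already behaves badly in the balls-and-bins experiment.

**Theorem 3.4** *Let $\mathcal D$ be any family of distributions, and let $\beta\ge\beta_m(\mathcal D)$. Let the jobs be independent, with distributions in $\mathcal D$. On every precedence graph, random allocation with the rank functions for $L=1+\ln\beta$ and $\theta=1/2$ satisfies*

$$\mathbf E[T]\le O(\sqrt\beta)\,\frac Wm+O(\beta)\,P=O(\beta)\,\mathrm{OPT}.$$

*The implied constants are absolute.*

This follows from Theorem 3.3 and the next lemma.

**Lemma 3.3** *Every $X\in\mathcal D$ is $(45\beta,\,1+\ln\beta)$-regular.*

**Proof:** Fix $0<x\le t$. The required inequality is clear if $U(t)\le U(x)+\ln2$, so assume otherwise. Then $U(x)$ is finite and $t>\mu/2$. With $u=e^{-U(x)}$, we have

$$\int_x^t\mathbf{Pr}[X>a]\,da\ge\mu u/2 .$$

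Since $\int_x^t(x/a^2)\,da<1$, there is a $z\in[x,t]$ with $\mathbf{Pr}[X>z]\ge\mu ux/(2z^2)$. Define

$$N=\left\lceil\frac{8\beta t}z\right\rceil,\qquad \delta=\frac{ux}{36\beta z},\qquad k=\left\lceil(2/\delta)^N\right\rceil,\qquad n=k\lceil t/\mu\rceil .$$

Then $N\le9\beta t/z$, $\ n\ge k\ge N$, and $kt\le n\mu\le3kt$.

Throw $n$ copies of $X$ into $k$ bins, and call a copy *long* if it exceeds $z$. Form $N$ disjoint groups of at least $n/(2N)$ copies each. The expected number of long copies that a given group sends to a given bin is at least

$$\frac n{2Nk}\,\mathbf{Pr}[X>z]\ge\delta .$$

So the group sends at least one with probability at least $1-e^{-\delta}\ge\delta/2$. The bin therefore receives at least $N$ long copies with probability at least $(\delta/2)^N\ge1/k$.

The numbers of long copies in the bins are coordinates of a multinomial vector, and so are negatively associated [10]. In particular, the probability that all of them are below $N$ is at most the product of the individual probabilities, which is at most $1/e$. Hence

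$$H(X,n,k)\ge(1-1/e)Nz\ge5\beta t .$$

Suppose that $k\le m$. We have $\mathbf E[\max_iX_i]\le t+n\,\mathbf E[(X-t)^+]$, so the definition of $\beta_m$ gives

$$5t\le3t+t+3kt\,e^{-U(t)} .$$

Thus $U(t)\le\ln(3k)$. If instead $k>m$, then $\ell\le\ln k$. In both cases,

$$\begin{aligned}
\min(U(t),\ell)&\le\ln6+N\ln(2/\delta)\\
&\le\ln6+9\beta\,\frac tx\cdot\frac xz\left(\ln72+\ln\beta+U(x)+\ln\frac zx\right)\\
&\le9\beta\,\frac tx\,\big(5+\ln\beta+U(x)\big).
\end{aligned}$$

The last step uses $(x/z)\ln(z/x)\le1/e$ and $\beta t/x\ge1$. $\square$

## 4 Lower Bounds for Every Allocation

Both bounds below use only $\mathrm{OPT}\le W/m+P$. So they also hold against Graham's rule, which neither knows the sizes nor preempts. A thinned job is *active* if it has not been replaced by zero.

### 4.1 Allocation with Preemption

**Theorem 4.1** *Let $\mathcal D$ be closed under thinning. There is an instance with at most $m$ machines, independent jobs from $\mathcal D$, and no precedence constraints, on which every allocation has ratio at least $\beta_m(\mathcal D)/20$.*

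**Proof:** Choose $X$, $n$ and $k$ so that the quotient defining $\beta_m(\mathcal D)$ exceeds $\beta_m(\mathcal D)/2$. For large $g$, take $k$ machines and $2kg$ jobs, each a thinning of $X$ with $\eta=2n/(kg)$. The expected number of active jobs is $4n$, so the average load is $4n\,\mathbf E[X]/k$. Splitting the active jobs into batches of at most $n$ shows that $P\le5\,\mathbf E[\max_{i\le n}X_i]$.

In any allocation we can find $k$ disjoint groups of $g$ jobs, each group lying on a single machine. The makespan is at least the largest total size of a group. As $g\to\infty$, the numbers of active jobs in the groups converge to independent Poisson variables with mean $2n/k$. This is the same as throwing a Poisson number of copies of $X$, with mean $2n$, into $k$ bins. That number is at least $n$ with probability at least $1/2$. By Fatou's lemma, the lower limit of the expected makespan is at least $H(X,n,k)/2$. The theorem follows for large $g$. $\square$

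With $X\equiv1$ and $n=k=m$, this is essentially the known $\Omega(\log m/\log\log m)$ example for Bernoulli jobs [9]. The same bound holds for Poisson jobs with mean $\eta$: the group totals are then Poisson with mean 2, and $P\le1+o(1)$ as $g\to\infty$.

### 4.2 Allocation without Preemption

**Theorem 4.2** *For every $m\ge2$ and every $X$ with mean $0<\mu<\infty$, there is an instance whose jobs are independent copies of a thinning of $X$, with the following property. Every allocation, followed by any non-preemptive policy that learns nothing about a size before starting the job, has ratio at least $m/6$.*

The graph below forces the jobs to be started almost layer by layer, although the active jobs are almost never comparable. Well-connected layers play a similar role in Svensson's hardness proof for deterministic scheduling [17].

**Proof:** Choose $t$ with $\mathbf E[(X-t)^+]\le\mu/(2m)$, and a positive integer $A\ge2mt/\mu$. Let $\delta=1/(20m)$, $h=10m$ and $R=100mA$. Take $R$ layers of $N$ jobs each, where $N$ is a large multiple of $20m$. Each job is active with probability $\eta=A/(RN)$.

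Join each layer to the next by a bipartite graph in which any two sets of $\delta N$ jobs on opposite sides are connected by an edge. The degrees can be bounded independently of $N$. Indeed, a union of $d$ random perfect matchings fails with probability at most $4^N(1-\delta)^{\delta Nd}$, which is below 1 for some $d=d(\delta)$. Let $\prec$ be the order generated by these edges.

We have $W=A\mu$. As $N$ grows there are $O(N)$ comparable pairs, and each is active with probability $\eta^2=O(1/N^2)$. So chains with two or more active jobs contribute $O(1/N)$ to $P$. For large $N$,

$$P\le t+A\,\mathbf E[(X-t)^+]+O(1/N)\le2A\mu/m .$$

Thus $\mathrm{OPT}\le3A\mu/m$. We show that $\mathbf E[T]\ge A\mu/2$.

Fix an allocation and a policy, and list the jobs in the order in which they are started. Let $\tau_i$ be the position of the $\delta N$-th job of layer $i$ in this list, and let $\tau_{R+1}=\infty$. When position $\tau_{i+1}$ is reached, fewer than $\delta N$ jobs of layer $i$ are incomplete. In particular, $\tau_1<\tau_2<\cdots$. Call a job $v$ in layer $i$

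- *timely* if its position lies in $[\tau_i,\tau_{i+1})$;
- *blocking* if its machine holds at least $2\delta N$ jobs of some layer $i'$ with $i<i'\le i+h$;
- *isolated* if no other job in layers $i-h,\dots,i+h$ is active.

Let $v$ be timely and blocking. When $v$ starts, fewer than $\delta N$ jobs of layer $i'$ have been started. So more than $\delta N$ jobs of that layer are waiting on the machine of $v$, and they cannot start until $v$ completes. Position $\tau_{i'+1}$ is not reached until then. Hence no timely job of a layer beyond $i+h$ starts before $v$ completes. It follows that the active jobs that are timely, blocking and isolated run in disjoint time intervals.

It remains to bound the jobs that fail one of the three conditions.

1. In each layer, the fraction of jobs that are not timely is at most $2\delta\le0.05$.
2. A job fails to be isolated with probability at most $(2h+1)N\eta\le0.21$.
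3. Call a layer *full* on a machine if the machine holds at least $2\delta N$ of its jobs. The fraction of jobs whose layer is not full on their machine is at most $2\delta m=0.1$. On each machine, at most $R/h$ full layers have no full layer among the next $h$. These account for a fraction of at most $m/h=0.1$. All other jobs are blocking.

Each of the three conditions on $v$ is independent of the size of $v$. For timeliness, this is because it is settled when the policy decides to start $v$. Therefore

$$\mathbf E[T]\ge(1-0.05-0.21-0.2)\,A\mu\ge A\mu/2 . \qquad\square$$
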